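# Sharp interior Sobolev regularity of bounded couplings for the indirect stabilization of wave equations with a single time-delayed damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two wave equations coupled through their velocities by a bounded coefficient $b$, with non-delayed and delayed dampings on the first equation. The domain is smooth and bounded in $\mathbb R^n$, $n\ge3$, and has no tangent line of infinite order. Suppose that the non-delayed damping dominates and that $b$ is continuous at the boundary. Suppose also that the damping and the coupling are bounded away from zero, with locally constant sign, on a region satisfying the geometric control condition. We prove exponential decay of the energy when $b\in W^{s,p}_{\rm loc}$ with $sp\ge (n-2)/2$. This exponent is optimal: in a suitable strictly convex domain, we construct a coupling which satisfies the other assumptions and lies in every $W^{s,p}$ with $sp<(n-2)/2$, but gives no uniform decay. A second example, in the unit ball, shows that the assumption at the boundary cannot be omitted.

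## 1 Introduction

Indirect stabilization asks whether a feedback acting on one equation of a hyperbolic system can remove the energy of the whole system. For a scalar wave equation, a localized damping gives exponential decay under the geometric control condition (GCC) [2]. A delayed damping is tolerated when the non-delayed one dominates it [15]. For two wave equations coupled by velocities, decay was obtained under multiplier conditions in [1, 11], and under the GCC for Lipschitz couplings in [10]. Observability with smooth couplings on closed manifolds was characterized in [6].

Moumni, Mehdaoui, Salhi and Tilioua [14] combined velocity coupling and delay in the system

$$
\begin{cases}
u_{tt}-\Delta u+b(x)y_t+a(x)\,[\mu_1u_t(x,t)+\mu_2u_t(x,t-\tau)]=0&\text{in }\Omega\times(0,\infty),\\
y_{tt}-\Delta y-b(x)u_t=0&\text{in }\Omega\times(0,\infty),\\
u=y=0&\text{on }\partial\Omega\times(0,\infty),\\
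(u,u_t,y,y_t)|_{t=0}=(u_0,u_1,y_0,y_1)&\text{in }\Omega,\\
u_t=f_0&\text{in }\Omega\times(-\tau,0).
\end{cases}\tag{1.1}
$$

Their stability theorem allows $a\in L^\infty$ but requires $b\in W^{1,\infty}$, whereas their simulations use a discontinuous $b$. We determine how far this requirement can be weakened in the interior of the domain.

Throughout, $\Omega\subset\mathbb R^n$, $n\ge3$, is a bounded connected $C^\infty$ domain, and no line is tangent to $\partial\Omega$ to infinite order. The generalized rays therefore form a continuous flow. A relatively open subset of $\overline\Omega$ satisfies the GCC if it meets every complete ray. The functions $a\ge0$ and $b$ are real and belong to $L^\infty(\Omega)$, and $\mu_1>0$, $\mu_2\ge0$, $\tau>0$. Sobolev exponents always satisfy $s>0$ and $1\le p<\infty$. We use the following assumptions.

- **(H1)** There are $c_0>0$ and relatively open sets $\omega_\pm\subset\overline\Omega$ such that $a\ge c_0$ and $\pm b\ge c_0$ a.e. in $\omega_\pm$, and $\omega_b=\omega_+\cup\omega_-$ satisfies the GCC.
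- **(H2)** $b$ is continuous at the boundary: for some $b_*\in C(\overline\Omega)$, the essential supremum of $|b-b_*|$ on $\{\operatorname{dist}(x,\partial\Omega)<\delta\}$ tends to $0$ with $\delta$.
- **(H3)** $b\in W^{s,p}_{\rm loc}(\Omega)$ for some $s,p$ with $sp\ge (n-2)/2$.

In [14] the GCC is imposed only on the damping region. The observability inequality of [10] used there needs it for the coupling region, which explains the form of (H1).

Our results are the following.

1. Under (H1)–(H3) and $\mu_2<\mu_1$, the energy decays exponentially (Theorem 3.2). The endpoint $sp=(n-2)/2$ is included.
2. In a suitable strictly convex domain, uniform decay fails for coefficients satisfying (H1) and (H2), with $b\ge1$ and $b\in W^{s,p}(\Omega)$ for all $sp<(n-2)/2$ (Theorem 5.1).
3. In the unit ball, it fails for coefficients satisfying (H1) and (H3), with $b\in W^{s,p}(\Omega)$ for all $sp<(n-2)/2+1/6$ (Theorem 5.2).

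For instance, assume (H1), (H2) and $\mu_2<\mu_1$. In dimension three, $b\in H^{1/4}$ is sufficient, and so is $b\in BV$. In dimensions $n\ge5$, $W^{1,\infty}$ can be replaced by $W^{1,p}$ in all admissible domains exactly when $p\ge(n-2)/2$. We do not know whether the number $1/6$ is optimal.

Several earlier results concern the GCC with rough coefficients. It implies observability for $C^1$ metrics on compact manifolds [4]. It does not for Hölder principal coefficients [5], nor for time-dependent potentials [13]. In our examples the metric is Euclidean, and the perturbation is bounded, time-independent and conservative.

We borrow several ideas. Lemma 3.2 is one step of the bilinear restriction argument of Wolff [21] and Tao [18], with weights of the kind used in [17, 3]. One step is enough here, and this is why we reach the endpoint. The examples use Bragg scattering [12], the slab geometry of the squashed-cap example in [19], and a superposition of scales as in [5].

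Section 2 treats well-posedness and Section 3 proves stability. Section 4 constructs waves trapped on networks of arcs, from which Section 5 derives the two examples. Constants $C$ are independent of the frequency, and $\|\cdot\|$ denotes an $L^2$ norm.

## 2 Well-posedness

Let $\mathcal H=H_0^1(\Omega)^2\times L^2(\Omega)^2$, with $\|(W,V)\|_{\mathcal H}^2=\|\nabla W\|^2+\|V\|^2$. Put $J(v,\zeta)=(\zeta,-v)$ and

$$
\mathcal A(W,V)=(V,\Delta W-bJV),\qquad D(\mathcal A)=(H^2\cap H^1_0)^2\times(H_0^1)^2 .
$$

This is a bounded skew-symmetric perturbation of the wave generator. Hence it is skew-adjoint with compact resolvent, and it is clearly injective.

**Theorem 2.1.** *For initial data in $\mathcal H$ and $f_0\in L^2(\Omega\times(-\tau,0))$, System (1.1) has a unique mild solution $((u,y),(u_t,y_t))\in C([0,\infty);\mathcal H)$. The same holds with a right-hand side $F\in L^1_{\rm loc}([0,\infty);L^2(\Omega)^2)$.*

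*Proof.* On $[0,\tau]$ the delayed term is a known source, and the non-delayed damping is a bounded perturbation of $\mathcal A$. Solve on this interval and repeat. ∎

## 3 Stability result

We use the energy of [14], with the parameter there equal to $\tau\mu_1$:

$$
E(t)=\frac12\int_\Omega\big(u_t^2+|\nabla u|^2+y_t^2+|\nabla y|^2\big)dx+\frac{\mu_1}2\int_\Omega a\int_{t-\tau}^tu_t^2(x,\sigma)\,d\sigma\,dx .
$$

**Lemma 3.1.** *Let $D(t)=\int_\Omega a\,(u_t^2(t)+u_t^2(t-\tau))\,dx$. Then $E'\le-\frac12(\mu_1-\mu_2)D$ a.e. With a right-hand side $F$, one has $E'\le CE+\|F\|\sqrt{2E}$ for any $\mu_2\geq 0$.*

*Proof.* The energy identity is

$$
E'=-\frac{\mu_1}2D-\mu_2\int_\Omega a\,u_t(t)u_t(t-\tau)\,dx+\langle F,(u_t,y_t)\rangle .
$$

Both claims follow from Young's inequality. ∎

### 3.1 Interaction of transversal waves

We first show that two transversal waves cannot interact on a set of measure $o(\lambda^{-(n-2)/2})$. For $g\in L^2(\mathbb S^{n-1})$, let

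$$
\mathcal Eg(x)=\lambda^{(n-1)/2}\int_{\mathbb S^{n-1}}e^{i\lambda\theta\cdot x}g(\theta)\,d\theta .
$$

**Lemma 3.2.** *Let $\theta^1\ne\pm\theta^2$ be unit vectors. For $\varepsilon>0$ small enough and every ball $B$, there is $C$ with the following property. If $g_i$ is supported in $B(\theta^i,\varepsilon)$, $\lambda$ is large, $\lambda^{-1/2}\le\rho\le1$ and $G\subset B$ is measurable, then*

$$
\int_G|\mathcal Eg_1\,\mathcal Eg_2|\,dx\le C\Big(\rho^{1/2}+\rho^{(1-n)/2}\lambda^{(n-2)/4}|G|^{1/2}\Big)\|g_1\|\|g_2\| .
$$

*Proof.* Normalize $\|g_i\|=1$ and put $r=\lambda^{-1/2}$.

*Step 1: wave packets.* Write the $i$-th cap as a graph over $(\theta^i)^\perp$ and divide the parameter domain into cubes of side $r$. Expand each piece of the density in a Fourier series on the tripled cube, and multiply by a smooth cutoff equal to $1$ on the original cube. This gives

$$
\mathcal Eg_i=\sum_{T\in\mathbb T_i}c_T\phi_T,\qquad\sum_{T\in\mathbb T_i}|c_T|^2\le C .
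$$

Each $T$ is a line, whose direction $\theta_T$ belongs to an $r$-separated subset of $B(\theta^i,2\varepsilon)$. Parallel lines are $r/C$-separated. The Fourier support of $\phi_T$ lies in $B(\lambda\theta_T,C/r)$, and integration by parts gives

$$
|\phi_T(x)|\le Cr^{-(n-1)/2}(1+|x|)^{4n}w_T(x),\qquad w_T(x)=\big(1+\operatorname{dist}(x,T)/r\big)^{-4n}.
$$

Let $\mathcal Q$ be the set of $q\in r\mathbb Z^n$ whose cube $Q_q=q+[0,r]^n$ meets $B$. Uniformly in $\theta$, $x$, $T$ and $R\ge r$,

$$
\sum_{T:\,|\theta_T-\theta|\le Cr}w_T(x)\le C,\qquad\sum_{q\in\mathcal Q\cap B(x,R)}w_T(q)\le CR/r. \tag{3.1}
$$

Choose a Schwartz function $\varphi$ with compact Fourier support and $|\varphi|\ge1$ on $[0,1]^n$. Set $\varphi_q(x)=\varphi((x-q)/r)$. Then $\varphi_q\phi_T$ has Fourier support in $B(\lambda\theta_T,C/r)$, and

$$
|\varphi_q\phi_T(x)|\le Cr^{-(n-1)/2}w_T(q)\big(1+|x-q|/r\big)^{-n}. \tag{3.2}
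$$

Orthogonality, (3.1) and (3.2) give, for every $\mathbb T\subset\mathbb T_i$,

$$
\Big\|\sum_{T\in\mathbb T}c_T\phi_T\Big\|^2_{L^2(Q_q)}\le Cr\sum_{T\in\mathbb T}|c_T|^2w_T(q). \tag{3.3}
$$

In particular, $\|\mathcal Eg_2\|_{L^2(B)}\le C$.

*Step 2: removal of a short piece of each packet.* For $q\in\mathcal Q$ and $T\in\mathbb T_1$, put

$$
M(q)=\sum_{S\in\mathbb T_2}|c_S|^2w_S(q),\qquad W_T=\sum_{q\in\mathcal Q}w_T(q)M(q)>0 .
$$

Call $q$ *bad for $T$* if the points of $\mathcal Q\cap B(q,\rho)$ contribute more than half of $W_T$, and *good for $T$* otherwise. Two points that are bad for $T$ are within $2\rho$ of each other.

On $Q_q$ write $\mathcal Eg_1=U_q'+U_q$, where $U_q'$ collects the packets for which $q$ is bad. By (3.1) and (3.3), $\sum_q\|U'_q\|^2_{L^2(Q_q)}\le C\rho$. These terms contribute at most $C\rho^{1/2}$ to the integral. By the Cauchy–Schwarz inequality, it remains to prove

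$$
\sum_{q}\|\varphi_q^2\,U_q\,\mathcal Eg_2\|^2\le C\rho^{1-n}r^{2-n}. \tag{3.4}
$$

*Step 3: expansion of the square.* By (3.2), the $q$-th term of (3.4) is at most

$$
Cr^{2-n}\sum|c_Tc_{T'}c_Sc_{S'}|\,(w_Tw_{T'}w_Sw_{S'})(q).
$$

The sum runs over $T,T'\in\mathbb T_1$ for which $q$ is good and $S,S'\in\mathbb T_2$, subject to $|\theta_T+\theta_S-\theta_{T'}-\theta_{S'}|\le Cr$. We use

$$
2|c_Tc_{T'}c_Sc_{S'}|\le|c_Tc_{S'}|^2\frac{W_{T'}}{W_T}+|c_{T'}c_S|^2\frac{W_T}{W_{T'}} .
$$

By symmetry, only the first term needs to be considered.

Fix $T,S'$ and put $d=\theta_{S'}-\theta_T$. Since $\theta_S=\theta_{T'}+d+O(r)$, the sum over $S$ is bounded by (3.1). Since $|\theta_S|=1$, the direction $\theta_{T'}$ lies in

$$
\Pi=\{\theta\in\mathbb S^{n-1}:\ |\theta-\theta^1|\le2\varepsilon,\ \ |2\theta\cdot d+|d|^2|\le Cr\}.
$$

We claim that, uniformly in $q$ and $d$,

$$
\sum_{T':\ \theta_{T'}\in\Pi,\ q\text{ good for }T'}w_{T'}(q)W_{T'}\le C\rho^{1-n}. \tag{3.5}
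$$

Granting this, the left side of (3.4) is at most

$$
C\rho^{1-n}r^{2-n}\sum_T\frac{|c_T|^2}{W_T}\sum_qw_T(q)M(q)\le C\rho^{1-n}r^{2-n}.
$$

*Step 4: proof of (3.5).* By the definition of a good point, the left side of (3.5) is at most

$$
2\sum_{|q'-q|\ge\rho}M(q')\sum_{\theta_{T'}\in\Pi}w_{T'}(q)w_{T'}(q').
$$

The lines of a single direction $\theta$ contribute at most $C(1+\operatorname{dist}(q'-q,\mathbb R\theta)/r)^{-4n}$ to the inner sum. Let $\Gamma=\bigcup_{\theta\in\Pi}\mathbb R\theta$. The directions are $r$-separated and $|q'-q|\ge\rho$, so the inner sum is at most

$$
C\rho^{1-n}\big(1+\operatorname{dist}(q'-q,\Gamma)/r\big)^{-2}.
$$

It is therefore enough to show that, for each $S\in\mathbb T_2$,

$$
\sum_{q'\in\mathcal Q}w_S(q')\big(1+\operatorname{dist}(q'-q,\Gamma)/r\big)^{-2}\le C. \tag{3.6}
$$

On the double cone $\{t\theta:t\in\mathbb R,\ |\theta|=1,\ |\theta-\theta^1|\le2\varepsilon\}$, the function $e(t\theta)=t(1-\theta\cdot\theta^1)$ is $C\varepsilon$-Lipschitz. Extend it to $\mathbb R^n$ with the same constant, and set

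$$
f(x)=2x\cdot d+|d|^2\big(x\cdot\theta^1+e(x)\big).
$$

On the cone, $f(t\theta)=t(2\theta\cdot d+|d|^2)$. Hence $|f(x)|\le C(r+\operatorname{dist}(x,\Gamma))$ for bounded $x$.

Since $d=\theta^2-\theta^1+O(\varepsilon)$, the difference quotients of $f$ in the direction $\theta_S$ equal

$$
2\big(1-(\theta^1\cdot\theta^2)^2\big)+O(\varepsilon).
$$

For small $\varepsilon$ they have a positive lower bound. The sum in (3.6) is thus at most

$$
Cr^{-n}\int_{\mathbb R^n}w_S(x)\big(1+|f(x-q)|/r\big)^{-2}dx\le C,
$$

as one sees by integrating first in the direction $\theta_S$. ∎

**Lemma 3.3.** *Let $c\in L^\infty\cap W^{s,p}(\mathbb R^n)$ have compact support, with $sp\ge(n-2)/2$. Let $v=v_\lambda$ satisfy $\|v\|+\lambda^{-1}\|(\Delta+\lambda^2)v\|\le C$ on $\mathbb R^n$. Let $\alpha_1,\alpha_2$ be bounded smooth functions such that no unit vector lies in $\operatorname{supp}\alpha_1\cap(\pm\operatorname{supp}\alpha_2)$. Then*

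$$
\big\langle c\,\alpha_1(D/\lambda)v,\ \alpha_2(D/\lambda)v\big\rangle\to0\qquad\text{as }\lambda\to\infty .
$$

*Proof.* Put $v_i=\alpha_i(D/\lambda)v$. Multipliers supported away from the unit sphere contribute $O(\lambda^{-1})$. By compactness and a partition of unity, we may assume $\operatorname{supp}\alpha_i\subset B(\theta^i,\varepsilon/4)$, with $\theta^i,\varepsilon$ as in Lemma 3.2.

Write the frequencies of $v_i$ as $\xi=\lambda\theta+\sigma\theta^i$, with $\theta$ in the $i$-th cap and $|\sigma|\le\varepsilon\lambda$. Then $||\xi|^2-\lambda^2|\ge\lambda|\sigma|$. Fourier inversion and Plancherel's theorem give

$$
v_i=\int e^{i\sigma\theta^i\cdot x}\,\mathcal Eg_{i,\sigma}\,d\sigma,\qquad\int(1+\sigma^2)\|g_{i,\sigma}\|^2d\sigma\le C .
$$

Hence $\int\|g_{i,\sigma}\|\,d\sigma\le C$, and the bound of Lemma 3.2 holds for $\int_G|v_1v_2|$.

Take $\vartheta\in C_c^\infty(\mathbb R^n)$ equal to $1$ near $0$, and let $c^\sharp=c-\vartheta(D/\lambda)c$. If the support of $\vartheta$ is small enough, the Fourier supports show that $\langle cv_1,v_2\rangle=\langle c^\sharp v_1,v_2\rangle$. Moreover,

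$$
\|c^\sharp\|_{L^\infty}\le C,\qquad\|c^\sharp\|_{L^p}=o(\lambda^{-s}).
$$

The last estimate follows from $W^{s,p}\subset B^s_{p,\infty}$ and the density of Schwartz functions in $W^{s,p}$.

Fix $\gamma>0$. For large $\lambda$, the set $G=\{|c^\sharp|>\gamma\}$ lies in a fixed ball, and $|G|=o(\lambda^{-sp})=o(\lambda^{-(n-2)/2})$. Therefore

$$
\limsup|\langle cv_1,v_2\rangle|\le C\gamma+C\rho^{1/2}.
$$

Let $\gamma,\rho\to0$. ∎

### 3.2 Observability and exponential decay

We recall the propagation theorem for semiclassical measures. Let $\lambda_k\to\infty$ and $\psi_k\in H^2\cap H_0^1(\Omega)$. Suppose that $\psi_k$ and $f_k=\lambda_k^{-1}(\Delta+\lambda_k^2)\psi_k$ are bounded in $L^2(\Omega)$, and extend them by zero. Along a subsequence, for $q\in C_c^\infty(\mathbb R^{2n})$,

$$
\langle q(x,D/\lambda_k)\psi_k,\psi_k\rangle\to\mathfrak m(q),\qquad\langle q(x,D/\lambda_k)f_k,\psi_k\rangle\to\mathfrak n(q).
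$$

The finite measures $\mathfrak m\ge0$ and $\mathfrak n$ are carried by $\overline\Omega\times\mathbb S^{n-1}$, and $|\psi_k|^2dx$ converges weakly to the first marginal of $\mathfrak m$. Let $x_t(x,\xi)$ be the position at time $t$ of the unit-speed generalized ray issued from $(x,\xi)$. Then, for $0\le q\in C(\overline\Omega)$,

$$
|\mathfrak m(q\circ x_t)-\mathfrak m(q)|\le\Big|\int_0^t|\mathfrak n|(q\circ x_\sigma)\,d\sigma\Big| . \tag{3.7}
$$

This follows from the propagation identity of [8, Section 4], which is formulated for exterior domains but whose proof is local. See also [7, Section 2] and [9].

**Lemma 3.4.** *Assume (H2) and (H3), and let $\omega_b$ satisfy the GCC. Let $\psi_k\in H^2\cap H^1_0(\Omega)$ be bounded in $L^2$, with*

$$
\|(\Delta+\lambda_k^2-\lambda_kb)\psi_k\|=o(\lambda_k),\qquad\lambda_k\to\infty .
$$

*If $\psi_k\to0$ in $L^2$ on compact subsets of $\omega_b$, then $\psi_k\to0$ in $L^2(\Omega)$.*

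*Proof.* Since $b$ is real, we may assume that $\psi_k$ is real. Then $\mathfrak m$ is even in $\xi$, and $f_k=b\psi_k+o(1)$. We prove that

$$
|\mathfrak n|\le2\|b\|_{L^\infty}\,\mathfrak m. \tag{3.8}
$$

Let $\chi\in C_c^\infty(\Omega)$ and $\alpha,\tilde\alpha\in C_c^\infty(\mathbb R^n)$ take values in $[0,1]$, with $\tilde\alpha$ even and equal to $1$ near $\operatorname{supp}\alpha$. Since $\|\nabla\psi_k\|=O(\lambda_k)$, Lemma 3.3 applies to $v_k=\chi\psi_k$, to the multipliers $1-\tilde\alpha$ and $\alpha$, and to a cutoff of $b$. It gives

$$
|\mathfrak n(\chi^2\alpha)|=\lim\big|\langle b\,\tilde\alpha(D/\lambda_k)v_k,\alpha(D/\lambda_k)v_k\rangle\big|\le\|b\|_{L^\infty}\,\mathfrak m(\chi^2\tilde\alpha^2).
$$

For compact sets $K\subset\Omega$ and $L\subset\mathbb S^{n-1}$, let $\chi,\alpha,\tilde\alpha$ tend to the indicator functions of $K$, $L$ and $L\cup(-L)$. As $\mathfrak m$ is even,

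$$
|\mathfrak n(K\times L)|\le2\|b\|_{L^\infty}\mathfrak m(K\times L).
$$

By regularity this extends to Borel rectangles, which proves (3.8) over $\Omega$.

The measure $\mathfrak n-b_*\mathfrak m$ is the joint measure of $(b-b_*)\psi_k$ and $\psi_k$. By Cauchy–Schwarz, its total variation over $\{\operatorname{dist}(x,\partial\Omega)<\delta\}$ is at most $C$ times the essential supremum of $|b-b_*|$ there. By (H2), $\mathfrak n=b_*\mathfrak m$ over $\partial\Omega$. This completes the proof of (3.8).

Now take a continuous $q\ge0$ with $\{q>0\}=\omega_b$, so that $\mathfrak m(q)=0$. By (3.7), (3.8) and Gronwall's lemma, $\mathfrak m(q\circ x_t)=0$ for all $t\in\mathbb R$. By the GCC, the open sets $\{q\circ x_t>0\}$ cover $\overline\Omega\times\mathbb S^{n-1}$. Hence $\mathfrak m=0$. ∎

For $Z=(W,(v,\zeta))\in\mathcal H$, write $\mathcal CZ=v|_{\omega_b}$.

**Theorem 3.1.** *Under (H1)–(H3), there are $T,C>0$ such that*

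$$
\|Z\|_{\mathcal H}^2\le C\int_0^T\|\mathcal Ce^{t\mathcal A}Z\|^2dt\qquad\text{for all }Z\in\mathcal H .
$$

*Proof.* We use the criterion of [16] (see also [20, Section 6.9]) for a skew-adjoint generator with compact resolvent and a bounded observation. By this criterion, it suffices to find $\varepsilon,\delta>0$ such that $\|\mathcal CZ\|\ge\delta\|Z\|_{\mathcal H}$ whenever $Z$ is a combination of eigenvectors with eigenvalues in an interval $i(\lambda-\varepsilon,\lambda+\varepsilon)$, $\lambda\in\mathbb R$.

Suppose that this fails. Then there are such unit vectors $Z_k=(W_k,V_k)$, with $\varepsilon_k\to0$ and $\mathcal CZ_k\to0$. By conjugation we may assume $\lambda_k\ge0$. We drop the index and write $V=(v,\zeta)$. The bounds

$$
\|(\mathcal A-i\lambda)Z\|_{\mathcal H}\le\varepsilon,\qquad\|(\mathcal A^2+\lambda^2)Z\|_{\mathcal H}\le\varepsilon(2\lambda+\varepsilon)
$$

give, in $L^2(\Omega)$,

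$$
(\Delta+\lambda^2)v=i\lambda b\zeta+o(1+\lambda),\qquad(\Delta+\lambda^2)\zeta=-i\lambda bv+o(1+\lambda). \tag{3.9}
$$

Suppose first that $\lambda$ stays bounded along a subsequence. In the limit we get an eigenvector with $\lambda\ne0$ and $v=0$ in $\omega_b$, for which (3.9) is exact. By (H1), $\zeta=0$ in $\omega_b$. Unique continuation for $\Delta$ with a bounded potential, applied to $v\pm i\zeta$, gives $V=0$. Then $W=V/(i\lambda)=0$, a contradiction.

Suppose now that $\lambda\to\infty$. We have $\|\nabla V\|^2\le\|V\|\|\Delta V\|\le C\lambda^2\|V\|$. Let $0\le\chi\in C^\infty(\overline\Omega)$ be supported in $\omega_+$ or in $\omega_-$. Green's formula gives

$$
i\lambda\int\chi b|\zeta|^2dx=\langle v,(\Delta+\lambda^2)(\chi\zeta)\rangle+o(\lambda)=O(\lambda)\|v\|_{L^2(\omega_b)}+o(\lambda)=o(\lambda).
$$

Thus $\zeta\to0$ in $L^2$ on compact subsets of $\omega_b$. By (3.9), $(\Delta+\lambda^2\mp\lambda b)(v\pm i\zeta)=o(\lambda)$. Lemma 3.4, applied with $\pm b$, gives $V\to0$. Finally, $\|\nabla W\|\le(\|\nabla V\|+\varepsilon)/\lambda\to0$. This contradicts $\|Z\|_{\mathcal H}=1$. ∎

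**Theorem 3.2.** *Assume (H1)–(H3) and $\mu_2<\mu_1$. There are $K,\gamma>0$ such that every solution of (1.1) satisfies*

$$
E(t)\le Ke^{-\gamma t}E(0),\qquad t\ge0 .
$$

*Proof.* We argue as in [15, 14]. Take $T\ge\tau$ in Theorem 3.1, and let $Z$ be the initial state. By Duhamel's formula, the solution differs from $e^{t\mathcal A}Z$ on $[0,T]$ by at most $C(\int_0^TD\,dt)^{1/2}$ in $\mathcal H$. The history term of $E(0)$ is at most $C\int_0^TD\,dt$. Theorem 3.1, (H1) and Lemma 3.1 therefore give

$$
E(0)\le C\int_0^TD(t)\,dt\le C'\big(E(0)-E(T)\big).
$$

Iterate this inequality, and use the fact that $E$ is nonincreasing. ∎

## 4 Construction of trapped waves

Below the threshold, the coupling can transfer energy between transversal directions. We use this to trap a wave on a set containing no ray. The construction has two parts.

1. **A network of arcs.** Each arc ends either normally on the boundary or at an interior point of another arc.
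2. **A standing wave on the network.** Where one beam ends inside another, an oscillating coupling cancels the error caused by cutting it off.

### 4.1 Two networks

We work on a manifold $X$ of dimension $N$, which is either a domain or a sphere. The network $P=\bigcup P_j$ lies in a surface $\{z=0\}$, where $z\in\mathbb R^{N-2}$.

**Network I.** Let $N=n$, $x=(x_1,x_2,z)$ and $\mathcal R(x_1,x_2,z)=(x_2,-x_1,z)$. For $j=0,\dots,3$, put

$$
P_j=\mathcal R^j\big([-2,1]\times\{1\}\times\{0\}\big),\qquad o_j=\mathcal R^j(8,1,0),
$$

$$
t_j=|x-o_j|,\qquad S_j=10-t_j,\qquad d_j=(\mathcal R^{-j}x)_2-1 .
$$

The end $\mathcal R^j(1,1,0)$ of $P_j$ is interior to $P_{j+1}$, with indices modulo $4$. At this point $t_j=7$ and $t_{j+1}=9$.

Let $\Theta$ be smooth and convex, vanish exactly on $(-\infty,95]$, and satisfy $\Theta(100)=1$. Set

$$
X=\Omega=\Big\{x:\ \sum_j\Theta(t_j^2)<1\Big\}.
$$

The defining function has positive definite Hessian on $\partial\Omega$, so $\Omega$ is smooth, bounded and strictly convex. For $k\ne j$ we have $t_k^2\le90$ on $P_j$, as one checks at the two ends. Hence $P_j$ lies in $\Omega$ except for its end $\mathcal R^j(-2,1,0)$, near which $\partial\Omega=\{S_j=0\}$.

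**Network II.** Let $N=n-1$ and $X=\mathbb S^{n-1}\subset\mathbb R^3\times\mathbb R^{n-3}_z$. Start from the six edges of a regular spherical tetrahedron in $\{z=0\}$. Rotate the great circle of each edge about the midpoint of that edge, through the same small counterclockwise angle.

Near each vertex, the three circles now form a small triangle. End each of the three arcs at the farther of the two corners on it. By the threefold symmetry, each corner is the end of exactly one arc and is interior to another. By the tetrahedral symmetry,

$$
P_j=\{m_j\cos\sigma+e_j\sin\sigma:\ |\sigma|\le L\}
$$

with a common $L<\pi/2$, where $(m_j,e_j,\nu_j)$ is an orthonormal basis of $\mathbb R^3$. Near $P_j$, put

$$
S_j=\arcsin(x\cdot e_j),\qquad t_j=\cos S_j,\qquad d_j=x\cdot\nu_j .
$$

Where $P_j$ ends on $P_k$, we have $|S_k|<L=|S_j|$.

Both networks have the following properties.

- **(N1)** Arcs meet only at *junctions*. At a junction exactly two arcs meet, transversally: $P_j$ ends at an interior point of $P_k$, and $t_j<t_k$ there.
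- **(N2)** Near $P_j$, the functions $(S_j,d_j/t_j,z/t_j)$ are coordinates, and $|\nabla S_j|=1$. The functions $d_j/t_j$ and $z/t_j$ vanish on $P_j$ and are constant along the gradient lines of $S_j$.
- **(N3)** The operator $\mathcal L_j=2\nabla S_j\cdot\nabla+\Delta S_j$ annihilates $t_j^{-(N-1)/2}$.

Here $\nabla$ and $\Delta$ are those of $X$. The last two properties follow from polar coordinates centred at $o_j$ or $e_j$.

### 4.2 Quasimodes on the networks

Fix a smooth function $\kappa:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$.

**Lemma 4.1.** *Let $U$ be a neighbourhood of either network. For small $\ell>0$ and $\Lambda\ge1/\ell$, there are real smooth functions $\beta,\psi$ on $\overline X$, supported in $U\cap\{|z|\le10\ell\}$, such that*

$$
|\nabla^i\beta|\le C_i\Lambda^i\quad(i\ge0),\qquad|\psi|\le C,\qquad\|\psi\|^2\ge\ell^{N-2}/C,
$$

$$
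|(\Delta+\Lambda^2-\Lambda\beta)\psi|\le C\ell^{-2}.
$$

*The constants do not depend on $\ell$ or $\Lambda$. For Network I, $\psi=0$ on $\partial\Omega$ and $\beta$ vanishes in a fixed neighbourhood of $\partial\Omega$.*

*Proof.* Let $\eta\ge0$ be smooth, even, constant near $0$, and positive exactly on $(-1,1)$. Fix a small $\delta>0$ and take $\ell\le\delta$. By (N2) and (N3), the function

$$
B_j=t_j^{-(N-1)/2}\,\eta\Big(\frac{d_j}{\delta t_j}\Big)\,\eta\Big(\frac{|z|}{\ell t_j}\Big)
$$

satisfies $\mathcal L_jB_j=0$ near $P_j$.

At a junction where $P_j$ ends on $P_k$, choose the sign of $d_k$ so that it is negative on the adjacent part of $P_j$. There, multiply $B_j$ by $\kappa(d_k/\delta^2)$, and extend by zero past the junction. This defines smooth functions $A_j$ on $\overline X$, supported in $U$ for small $\delta$, with $|\nabla^iA_j|\le C_i\ell^{-i}$.

The function $\mathcal L_jA_j$ vanishes except near the junctions at which $P_j$ ends. Near such a junction, its support is contained in

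$$
\{|d_k|\le\delta^2,\quad|d_j|\le\delta t_j,\quad|z|\le\ell t_j\},
$$

a set of diameter $O(\delta)$. On this set $A_k=B_k$ and $|d_k|/(\delta t_k)\le1/2$. Also $|z|/(\ell t_k)\le t_j/t_k$, which is bounded by a constant less than $1$, by (N1). Thus $A_k$ has a positive lower bound there, independent of $\ell$. Consequently, near the junction,

$$
\mathcal L_jA_j=cA_k,\qquad\mathcal L_kA_k=0,
$$

where $c$ is smooth, is supported in the above set, and satisfies $|\nabla^ic|\le C_i\ell^{-i}$.

Define

$$
\beta=2c\cos(\Lambda S_j)\sin(\Lambda S_k)
$$

near each junction, and $\beta=0$ elsewhere. Put $\psi^0=\sum_jA_j\sin(\Lambda S_j)$, which vanishes on $\partial\Omega$ for Network I. We have

$$
(\Delta+\Lambda^2)\big(A_j\sin\Lambda S_j\big)=\Lambda(\mathcal L_jA_j)\cos\Lambda S_j+(\Delta A_j)\sin\Lambda S_j .
$$

Hence $(\Delta+\Lambda^2-\Lambda\beta)\psi^0=O(\ell^{-2})$ away from the junctions. Near a junction, the term $\Lambda cA_k\cos\Lambda S_j$ cancels, and what remains is

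$$
\Lambda c\,\big[A_k\cos(\Lambda S_j)\cos(2\Lambda S_k)-A_j\sin(2\Lambda S_j)\sin(\Lambda S_k)\big]+O(\ell^{-2}).
$$

The leading part is a sum of four terms $\Lambda F\cos(\Lambda\Phi)$, with $\Phi=S_j\pm2S_k$ or $\Phi=2S_j\pm S_k$. By transversality,

$$
|\nabla\Phi|^2-1=4(1\pm\nabla S_j\cdot\nabla S_k)\ge1/C .
$$

With $H=F/(|\nabla\Phi|^2-1)$, direct differentiation gives

$$
(\Delta+\Lambda^2-\Lambda\beta)\big(\Lambda^{-1}H\cos\Lambda\Phi\big)=-\Lambda F\cos\Lambda\Phi+O(\ell^{-2}).
$$

Let $\psi$ be the sum of $\psi^0$ and all these correctors. It satisfies the upper bounds.

Along a subarc of $P_j$ away from the junctions, $\psi=B_j\sin\Lambda S_j$. Integration in the coordinates of (N2) gives the lower bound on $\|\psi\|$. ∎

From now on we take, for large $k$,

$$
\Lambda_k=4^{k^2},\qquad\ell_k=k\Lambda_k^{-1/2},
$$

and denote the resulting functions by $\beta_k,\psi_k$. Their supports have measure $O(\ell_k^{N-2})$, so

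$$
\|(\Delta+\Lambda_k^2-\Lambda_k\beta_k)\psi_k\|\le Ck^{-2}\Lambda_k\|\psi_k\|. \tag{4.1}
$$

## 5 Instability results

Let $\Omega$ be the domain constructed above for Network I, and the unit ball for Network II. Put

$$
\omega=\{x\in\overline\Omega:\ \operatorname{dist}(x,P)>\varepsilon\},\qquad a=\mathbf 1_\omega .
$$

**Lemma 5.1.** *In both cases, $\omega$ satisfies the GCC for all small $\varepsilon>0$.*

*Proof.* The initial conditions of the complete rays avoiding $\omega$ form compact sets, which shrink as $\varepsilon\downarrow0$. If none of these sets were empty, $P$ would contain a complete ray. In a strictly convex domain, a ray either contains a whole chord or is a geodesic of the boundary. Neither network contains a whole chord or a complete boundary geodesic. ∎

We say that (1.1) has *no uniform decay* if, for all $\mu_1>0$, $\mu_2\ge0$, $\tau>0$ and $T>0$,

$$
\sup\{E(T):\ E(0)=1,\ f_0=0\}\ge1 .
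$$

This excludes every estimate $E(t)\le h(t)E(0)$ with $h(t)\to0$.

**Lemma 5.2.** *Suppose that there are real $\Psi_k\in H^2\cap H_0^1(\Omega)$ and $\lambda_k\to\infty$ with*

$$
\|\Psi_k\|=1,\qquad a\Psi_k=0,\qquad\|(\Delta+\lambda_k^2-\lambda_kb)\Psi_k\|=o(\lambda_k).
$$

*Then (1.1) has no uniform decay.*

*Proof.* Consider $(\tilde u,\tilde y)=\lambda_k^{-1}\Psi_k\,(\cos\lambda_kt,\sin\lambda_kt)$, with zero history. Both damping terms vanish. The pair solves (1.1) with the right-hand side

$$
-\lambda_k^{-1}(\cos\lambda_kt,\sin\lambda_kt)\,(\Delta+\lambda_k^2-\lambda_kb)\Psi_k=o(1),
$$

and its energy is a constant not less than $1/2$. Take the exact solution with the same data. By Lemma 3.1 and Gronwall's lemma, the energy of the difference tends to $0$ on $[0,T]$. Hence $E(T)/E(0)\to1$. ∎

**Theorem 5.1.** *Let $n\ge3$, let $\Omega$ be the strictly convex domain of Network I, and let $\varepsilon$ be small. There is $b\in L^\infty(\Omega)$ such that:*

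1. *$b\ge1$, and $b$ is constant on $\omega$ and near $\partial\Omega$, so (H1) and (H2) hold;*
2. *$b\in W^{s,p}(\Omega)$ whenever $sp<(n-2)/2$;*
3. *System (1.1) has no uniform decay.*

*Proof.* Apply Lemma 4.1 with $U=\{\operatorname{dist}(x,P)<\varepsilon/2\}$. For $k_0$ large, set

$$
b_k=\beta_k\Big[1-\kappa\Big(\frac{|z|}{10\ell_{k+1}}-1\Big)\Big],\qquad b=M+\sum_{k\ge k_0}b_k,\qquad M=1+\sup_k\|\beta_k\|_{L^\infty}.
$$

The function $b_k$ vanishes outside $\{10\ell_{k+1}<|z|\le10\ell_k\}$. These sets are disjoint, which gives the first assertion.

Since $\ell_{k+1}^{-1}\le\Lambda_k$, we have $|\nabla^ib_k|\le C_i\Lambda_k^i$. Interpolation between integer orders gives

$$
\|b_k\|_{W^{s,p}}\le C\Lambda_k^s\ell_k^{(n-2)/p}=Ck^{(n-2)/p}\Lambda_k^{\,s-(n-2)/(2p)} .
$$

This is summable when $sp<(n-2)/2$.

On the support of $\psi_k$, the bounded function $b-M-\beta_k$ vanishes unless $|z|\le20\ell_{k+1}$. Since $n\ge3$,

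$$
\|(b-M-\beta_k)\psi_k\|\le C(\ell_{k+1}/\ell_k)^{(n-2)/2}\|\psi_k\|=o(\|\psi_k\|).
$$

Define $\lambda_k>0$ by $\lambda_k^2-M\lambda_k=\Lambda_k^2$, so that $\lambda_k=\Lambda_k+O(1)$. Then

$$
\Delta+\lambda_k^2-\lambda_kb=(\Delta+\Lambda_k^2-\Lambda_k\beta_k)+(\Lambda_k-\lambda_k)\beta_k-\lambda_k(b-M-\beta_k).
$$

By (4.1), Lemma 5.2 applies to $\psi_k/\|\psi_k\|$. ∎

Whispering gallery waves occupy a layer of thickness $\Lambda^{-2/3}$, which is thinner than the width $\Lambda^{-1/2}$ used above. This gives a more regular counterexample when (H2) is dropped.

**Theorem 5.2.** *Let $n\ge3$, let $\Omega$ be the unit ball with Network II, and let $\varepsilon$ be small. There is $b\in L^\infty(\Omega)\cap C^\infty(\Omega)$ such that:*

1. *$b\ge1$ and $b$ is constant on $\omega$, so (H1) and (H3) hold;*
2. *$b\in W^{s,p}(\Omega)$ whenever $sp<\frac{n-2}2+\frac16$;*
3. *System (1.1) has no uniform decay.*

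*Proof.* Apply Lemma 4.1 on the sphere, in the $\varepsilon/2$-neighbourhood of $P$. Write $x=r\theta$. Let $\sigma_k^2$ be the first Dirichlet eigenvalue of

$$
-r^{1-n}\partial_r(r^{n-1}\partial_r)+\Lambda_k^2r^{-2}\qquad\text{on }(1/2,1),
$$

with a real eigenfunction $R_k$ normalized in $L^2(r^{n-1}dr)$. A test function at scale $1-r\sim\Lambda_k^{-2/3}$ gives

$$
\sigma_k^2-\Lambda_k^2=\int_{1/2}^1\big(|R_k'|^2+\Lambda_k^2(r^{-2}-1)R_k^2\big)r^{n-1}dr\le C\Lambda_k^{4/3}.
$$

Therefore

$$
\|R_k'\|\le C\Lambda_k^{2/3},\qquad\int(1-r)R_k^2\,dr\le C\Lambda_k^{-2/3},\qquad R_k(r)^2\le C(1-r)\Lambda_k^{4/3}.
$$

It follows that the mass of $R_k$ outside the interval

$$
I_k=\{r:\ k^{-1}\Lambda_k^{-2/3}\le1-r\le k\Lambda_k^{-2/3}\}
$$

is $O(1/k)$.

Choose cutoffs $0\le\chi_k\le1$ equal to $1$ on $I_k$ and supported where $(2k)^{-1}\le\Lambda_k^{2/3}(1-r)\le2k$, with $|\chi_k^{(i)}|\le C_i\Lambda_k^i$. Their supports are disjoint for $k\ge k_0$. With $M$ as before, set

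$$
b=M+\sum_{k\ge k_0}\chi_k(r)\beta_k(\theta).
$$

The sum is locally finite in $\Omega$, and the first assertion holds. The $W^{s,p}$ norm of its $k$-th term is at most

$$
C\Lambda_k^s\big(k\Lambda_k^{-2/3}\ell_k^{\,n-3}\big)^{1/p}.
$$

This is summable when $sp<\frac23+\frac{n-3}2=\frac{n-2}2+\frac16$.

Finally, fix a smooth $\chi$ equal to $1$ near $r=1$ and vanishing for $r\le1-\varepsilon/2$. Put $\Psi_k=\chi(r)R_k(r)\psi_k(\theta)$. Then $\Psi_k$ vanishes on $\omega$ and on $\partial\Omega$, and $\|\Psi_k\|/\|\psi_k\|\to1$. The derivatives of $\chi$ contribute $O(\Lambda_k^{2/3})\|\Psi_k\|$ to $\Delta\Psi_k$. So (4.1) gives, in $L^2(\Omega)$,

$$
(\Delta+\sigma_k^2)\Psi_k=\Lambda_kr^{-2}\beta_k\Psi_k+o(\Lambda_k\|\Psi_k\|).
$$

For $r\in I_k$ we have $b-M=\beta_k$ and $r=1+o(1)$. The remaining part of $\Psi_k$ has norm $o(\|\Psi_k\|)$. We may therefore replace $r^{-2}\beta_k$ by $b-M$ in the last display.

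Define $\lambda_k>0$ by $\lambda_k^2-M\lambda_k=\sigma_k^2$. Then $\lambda_k/\Lambda_k\to1$, and Lemma 5.2 applies to $\Psi_k/\|\Psi_k\|$. ∎
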